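# A SHORT PROOF OF THE TWO-THIRDS RATE FOR BANDIT FIRST-PRICE AUTOBIDDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An autobidder in repeated first-price auctions must collect value under a return-on-investment (ROI) constraint, often while observing only wins and losses. For independent values and competing bids with arbitrary unknown distributions, Anonymous (2026) proved that regret and ROI violation can both be kept to $\widetilde O(T^{2/3})$. We give a shorter proof, with the same benchmark and violation measure. The bidder uses an ordinary upper confidence rule and records its realized deficit in a queue, forgiving in each auction an amount that covers its own uncertainty. Squaring the queue update yields one inequality that contains both guarantees. The argument needs no inductive control of a multiplier, no comparison between predicted and realized outcomes, and no martingale deviation bound. A second queue handles a hard budget. We also give a shorter analysis of the original ROI algorithm, without modifying it.

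## 1 INTRODUCTION

Advertisers commonly leave their bids to an algorithm and give it only a campaign-level instruction: obtain as much value as possible, but keep payments in proportion to that value. In a first-price auction, following this instruction requires knowing how likely each bid is to win. Under bandit feedback, these probabilities must be learned from the same bids that spend the advertiser's money.

Two papers frame the question studied here. Li et al. (2025) obtained $\widetilde O(T^{3/4})$ regret against the best randomized strategy in hindsight. Anonymous (2026), which we call the source paper, improved this to $\widetilde O(T^{2/3})$ for both regret and ROI violation, and showed that the exponent is optimal. Its upper bound is proved in two stages. The first analyzes predicted outcomes, which drive an exponentially updated multiplier. The second compares those predictions with what actually happened. We show that one stage suffices.

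**Our results.** Theorem 1 establishes the guarantee of the source paper's main theorem (its Theorem 1), with explicit constants and no added assumptions, through a simpler bidding rule. The whole proof is Appendix A, and its only external probabilistic tool is Hoeffding's inequality. Since the source paper states its theorem for a particular algorithm, Theorem 2 proves it for that algorithm as well. Theorem 3 recovers the source paper's rates under an additional budget. We do not revisit its lower bounds.

**Technique overview.** Attach a price $\theta\in[0,1]$ to each unit of payment, so that bid $b$ at value $v$ has expected utility $F(b)(v-\theta b)$. An upper confidence rule on a grid maximizes this utility up to an error $s_t$. This error is known to the bidder, and its total over the horizon is $\widetilde O(T^{2/3})$.

We set the price using a queue $Z_t$ of unpaid ROI deficit. In the usual calculation of the drift of $Z_t^2$, the error would appear as $Z_ts_t$, which is too large. We therefore subtract $s_t$ from the queue in each auction. This credit cancels the term $Z_ts_t$ exactly, at a cost of $\sum_ts_t$ in each guarantee. Because the queue records actual payments and values, it bounds the violation on every sample path, and nothing remains to be transferred from a model.

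The queue itself needs only the crudest estimate. With weight $K$ on value, the drift inequality gives regret of order $T/K$ and a queue of order $\sqrt{KT}$. At $K\approx T^{1/3}$, both match the cost already paid for learning.

### 1.1 Related Work

**ROI-constrained autobidding.** The exponential multiplier update appears in Feng et al. (2023) and Li et al. (2025). The source paper is the closest work and contains the only earlier proof of this theorem that we know. We retain its grid, confidence widths, weak duality comparison, and budget stopping rule. The principle of keeping estimation error away from the multiplier is also central there. Our bidding rule dispenses with its monotone correction of the estimates, its distinction between candidate and submitted bids, and its predicted outcomes. Hu et al. (2026) reach the same exponent with unknown values, under Lipschitz and strict feasibility assumptions.

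**Virtual queues.** The quadratic potential comes from the drift-plus-penalty method, as does the crude queue bound that avoids strict feasibility (Neely, 2010). Our inequality (5) is a bandit counterpart of inequality (30) in Neely (2014).

**Online learning with constraints.** Upper confidence rules (Auer et al., 2002) have been combined with virtual queues by Liu et al. (2021), Cayci et al. (2022), and Zhou & Ji (2022). Our credit is a variant of the known practice of feeding an optimistic cost estimate to the queue: we apply the correction to the observed cost. Without strict feasibility, Guo & Liu (2024) obtain a $T^{3/4}$ rate for general contextual bandits. Sharper guarantees are given by Guo et al. (2025; 2026) and Ben Yahmed (2026), whose main settings take the context distribution as known. The tools used here are thus standard. Our contribution is to combine them into a direct proof for unknown distributions and realized violation.

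## 2 PRELIMINARIES

There are $T\ge2$ auctions. Values $v_t\in[0,1]$ are i.i.d. with law $H$, and highest competing bids $d_t\in[0,1]$ are i.i.d. with CDF $F$. The bidder knows neither law, and the values are independent of the competing bids. After seeing $v_t$, it submits $b_t\in[0,1]$ and learns only $X_t=\mathbf 1\{b_t\ge d_t\}$. It receives $R_t=v_tX_t$ and pays $P_t=b_tX_t$. We write $\mathbb E_t$ for expectation given the history before $v_t$ is revealed.

**Constraints and offline benchmarks.** As in the source paper, the ROI target is normalized to one. A hindsight strategy $\pi$ sees $F$ and all the values, and then picks a distribution $\pi_t$ over $[0,1]$ for each auction. Its value and payment are
$$
\mathcal R(\pi)=\sum_{t=1}^T\int v_tF(b)\,\pi_t(db),\qquad
\mathcal P(\pi)=\sum_{t=1}^T\int bF(b)\,\pi_t(db).
$$
Let $\mathrm{OPT}$ be the supremum of $\mathcal R(\pi)$ subject to $\mathcal P(\pi)\le\mathcal R(\pi)$. For a budget $B$, define $\mathrm{OPT}_B$ by also requiring $\mathcal P(\pi)\le B$.

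**Regret and constraint violation.** With $x_+=\max\{x,0\}$, the two performance measures are
$$
\mathrm{Reg}_T=\mathbb E\Big[\mathrm{OPT}-\sum_{t=1}^TR_t\Big],\qquad
\mathrm{Viol}_T=\mathbb E\Big[\Big(\sum_{t=1}^T(P_t-R_t)\Big)_+\Big].
$$
Replacing $\mathrm{OPT}$ by $\mathrm{OPT}_B$ defines $\mathrm{Reg}^B_T$.

## 3 LEARNING WITH AN ROI CONSTRAINT

This section gives the bidding rule and its guarantee, and then returns to the algorithm of the source paper.

### 3.1 The bidding algorithm

Let $K=\lceil T^{1/3}\rceil$, so that $2\le K\le T$, and let $L=\log(2KT^4)$. Bids are taken from the grid $G=\{1/K,2/K,\dots,1\}$. For $b\in G$, let $n_t(b)$ count the uses of $b$ before round $t$, let $\widehat F_t(b)$ be their win frequency, and put
$$
w_t(b)=\min\Big\{1,\sqrt{L/(2n_t(b))}\Big\}.
$$
An unused bid has $\widehat F_t(b)=0$ and $w_t(b)=1$. For a value $a\in[0,1]$ and a price $\theta\in[0,1]$, define
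$$
\mathrm{UCB}_t(a,\theta)=\arg\max_{b\in G}\big\{\widehat F_t(b)(a-\theta b)+w_t(b)\big\},\tag{1}
$$
with ties going to the smallest bid. A round with bid $b_t\in G$ earns the *credit*
$$
s_t=2w_t(b_t)+1/K\in[0,3].\tag{2}
$$
The first term pays for estimation and the second for discretization. The credits will sum to at most
$$
S=T/K+2K+2\sqrt{2KLT}=O\big(T^{2/3}\sqrt{\log T}\big).\tag{3}
$$

> **Algorithm 1** Bidding with a credited queue
>
> Set $Z_1=0$. For $t=1,\dots,T$:
>
> 1. Set the price $\theta_t=Z_t/(K+Z_t)$.
> 2. Observe $v_t$, bid $b_t=\mathrm{UCB}_t(v_t,\theta_t)$, and observe $X_t$.
> 3. Set $x_t=P_t-R_t-s_t$ and $Z_{t+1}=(Z_t+x_t)_+$.

### 3.2 Regret and ROI violation analysis

**Theorem 1.** *For all $F$ and $H$, Algorithm 1 satisfies*
$$
\mathrm{Reg}_T\le S+9T/K,\qquad \mathrm{Viol}_T\le S+5\sqrt{KT}.\tag{4}
$$
*In particular, both are $O(T^{2/3}\sqrt{\log T})$.*

At any fixed price $\theta$, the best expected utility is at least a $(1-\theta)$ fraction of the benchmark's expected value per round. Counting its credit, the submitted bid does at least as well. The price is chosen so that this comparison, multiplied by $K+Z_t$, bounds the cross term in $(Z_t+x_t)^2$. Summation then gives
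$$
\mathbb E[Z_{T+1}^2]+2K\,\mathrm{Reg}_T\le2K\,\mathbb E\Big[\sum_{t=1}^Ts_t\Big]+18T.\tag{5}
$$
The regret bound follows because a square is nonnegative. The violation bound follows because regret is at least $-T$. Appendix A contains the complete proof.

### 3.3 The original algorithm

In our notation, Algorithm 1 of the source paper is the following. Let $\sigma(b)$ be the least grid point strictly above $b$, with $\sigma(1)=1$, and let
$$
Q_t(b)=\min_{c\in G,\ c\ge\sigma(b)}\ \min\{1,\widehat F_t(c)+w_t(c)\}.
$$
Start with $\lambda_1=1$ and set $\eta=T^{-2/3}$. In round $t$, choose $\widetilde b_t\in[0,1]$ to maximize $Q_t(b)[(1+\lambda_t)v_t-\lambda_tb]$, and submit $b_t=\sigma(\widetilde b_t)$. Then put
$$
q_t=Q_t(\widetilde b_t),\qquad g_t=(v_t-\widetilde b_t)q_t,\qquad \lambda_{t+1}=\lambda_te^{-\eta g_t}.
$$

**Theorem 2** (Anonymous, 2026, Theorem 1)**.** *For all $F$ and $H$, this algorithm satisfies $\mathrm{Reg}_T=\widetilde O(T^{2/3})$ and $\mathrm{Viol}_T=\widetilde O(T^{2/3})$.*

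This algorithm updates on predictions, so we keep the source paper's comparison with realized outcomes. The multiplier analysis, however, again reduces to one sum. The source paper expands the update to second order, bounds the multiplier by induction, and uses that bound to control the remainders in a separate summation. Applying the mean value theorem instead leaves no remainder proportional to $\lambda_t$, and the induction disappears. Appendix B gives the proof.

## 4 ADDING A BUDGET CONSTRAINT

Suppose now that total payment may never exceed $B=\beta T$, where $\beta\in(0,1]$. The source paper also considers a distributional benchmark in this setting. Let $\mathrm{OPT}_{\rm pop}$ be the supremum of $\mathbb E[vF(b)]$ over randomized rules that map $v\sim H$ to a bid $b$ and satisfy $\mathbb E[bF(b)]\le\min\{\mathbb E[vF(b)],\beta\}$.

**Theorem 3.** *For all $F$, $H$, and $\beta\in(0,1]$, Algorithm 2 never spends more than $B$, and*
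$$
\mathrm{Reg}^B_T\le S+\frac{18T}{K}+\frac{1+S+6\sqrt{KT}}{\beta}=\widetilde O(T^{2/3}/\beta),\qquad
\mathrm{Viol}_T\le S+6\sqrt{KT}.
$$
*The same regret bound holds against $T\cdot\mathrm{OPT}_{\rm pop}$.*

> **Algorithm 2** Bidding with two credited queues
>
> Set $Z_1=Y_1=0$. For $t=1,\dots,T$:
>
> 1. If the remaining budget is below one, bid zero in this and every later round, and make no further updates.
> 2. Set $N_t=K+Z_t+Y_t$, $\alpha_t=(K+Z_t)/N_t$, and $\theta_t=(Z_t+Y_t)/N_t$.
> 3. Observe $v_t$, bid $b_t=\mathrm{UCB}_t(\alpha_tv_t,\theta_t)$, and observe $X_t$.
> 4. Set $x_t=P_t-R_t-s_t$ and $y_t=P_t-\beta-s_t$.
> 5. Set $Z_{t+1}=(Z_t+x_t)_+$ and $Y_{t+1}=(Y_t+y_t)_+$.

The new queue $Y_t$ records spending in excess of $\beta$ per round. The calculation behind (5) now applies to $Z_t^2+Y_t^2$. If the budget runs out with many auctions left, then $Y_t$ must be large, so the same inequality also limits the number of missed auctions. The proof is in Appendix C.

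### AI USE STATEMENT

This paper, including its proofs, was written by an AI language model.

# A PROOF OF THE ROI-ONLY BOUND

For $a,\theta\in[0,1]$, let
$$
u(a,\theta)=\sup_{b\in[0,1]}F(b)(a-\theta b)\in[0,1].
$$
Since $b=0$ has nonnegative utility, only bids with $\theta b\le a$ matter in this supremum. Let $J_t$ be the indicator that $|\widehat F_t(b)-F(b)|>w_t(b)$ for some $b\in G$. It is determined before $v_t$ is revealed.

## A.1 The credit covers the bidding error

**Lemma 1.** *For any bidder whose bids lie in $G\cup\{0\}$:*

*(i) $\mathbb E[J_t]\le T^{-3}$ for every $t\le T$.*

*(ii) The credits sum to at most $S$ on every sample path.*

*(iii) If $b_t=\mathrm{UCB}_t(a,\theta)$, then $F(b_t)(a-\theta b_t)+s_t\ge u(a,\theta)-2J_t$.*

*Proof.* (i) Each $d_t$ is independent of $b_t$ and of everything observed earlier. We may therefore generate the outcomes of each bid $b$ by reading successive entries of its own i.i.d. Bernoulli$(F(b))$ list. By Hoeffding's inequality, the mean of the first $n$ entries differs from $F(b)$ by more than $\sqrt{L/(2n)}$ with probability at most $2e^{-L}$. A union bound over $b\in G$ and $1\le n\le T$ gives $2KTe^{-L}=T^{-3}$.

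(ii) A grid bid used $N$ times contributes at most $1+\sum_{n=1}^{N}\sqrt{L/(2n)}\le1+\sqrt{2LN}$ to the sum of the widths $w_t(b_t)$. By Cauchy–Schwarz, the $K$ grid bids contribute at most $K+\sqrt{2KLT}$ together. Now use (2) and (3).

(iii) If $J_t=1$, the left side is at least $-1$ and the right side is at most $-1$. Suppose $J_t=0$. Take any $b\in[0,1]$ with $\theta b\le a$, and let $c$ be the least grid point with $c\ge b$. The index in (1) exceeds the true utility of each grid bid by an amount between zero and twice its width. Hence
$$
F(b_t)(a-\theta b_t)+2w_t(b_t)\ge F(c)(a-\theta c)\ge F(b)(a-\theta b)-1/K,
$$
where the last step uses $c\le b+1/K$ and $F(c)\ge F(b)$. Take the supremum over $b$. □

## A.2 One inequality for regret and violation

*Proof of Theorem 1.* Put $\omega=\mathbb E[\mathrm{OPT}]/T\in[0,1]$. For fixed $\theta\in[0,1]$, every feasible hindsight strategy satisfies
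$$
(1-\theta)\mathcal R(\pi)\le\mathcal R(\pi)-\theta\mathcal P(\pi)\le\sum_tu(v_t,\theta).
$$
Taking the supremum over $\pi$ and then expectations gives
$$
\mathbb E_{v\sim H}[u(v,\theta)]\ge(1-\theta)\omega\qquad\text{for every }\theta\in[0,1].\tag{6}
$$

The price $\theta_t$ is fixed before $v_t$ is drawn. Given the past and $v_t$, the bid $b_t$ wins with probability $F(b_t)$. Lemma 1(iii) and (6) therefore give
$$
\mathbb E_t[R_t-\theta_tP_t+s_t]\ge(1-\theta_t)\omega-2J_t.
$$
Multiply by $K+Z_t$, which is at most $2T$ because the queue grows by at most one per round. Since $\theta_t=Z_t/(K+Z_t)$ and $x_t=P_t-R_t-s_t$, the result is
$$
\mathbb E_t[Z_tx_t]\le K\,\mathbb E_t[R_t+s_t-\omega]+4TJ_t.
$$
As $|x_t|\le4$, we have $Z_{t+1}^2\le Z_t^2+2Z_tx_t+16$. Also $4T\,\mathbb E[J_t]\le1$ by Lemma 1(i). Thus
$$
\mathbb E[Z_{t+1}^2]-\mathbb E[Z_t^2]\le2K\,\mathbb E[R_t+s_t-\omega]+18,
$$
and summing over $t$ proves (5).

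Dropping the square in (5) and applying Lemma 1(ii) gives $\mathrm{Reg}_T\le S+9T/K$.

Using instead $\mathrm{Reg}_T\ge-T$, $s_t\le3$, and $K\ge2$ in (5) gives $\mathbb E[Z_{T+1}^2]\le8KT+18T\le25KT$. Since $Z_{T+1}\ge\sum_tx_t$, every sample path satisfies
$$
\Big(\sum_t(P_t-R_t)\Big)_+\le S+Z_{T+1}.
$$
Taking expectations yields $\mathrm{Viol}_T\le S+5\sqrt{KT}$. □

# B PROOF FOR THE ORIGINAL ALGORITHM

*Proof of Theorem 2.* We use $\omega$, inequality (6), and Lemma 1(i)–(ii), all of which apply to this bidder. When $J_t=0$, monotonicity of $F$ gives
$$
F(b)\le F(\sigma(b))\le Q_t(b)\le F(\sigma(b))+2w_t(\sigma(b)).\tag{7}
$$
In particular, $e_t=|q_t-F(b_t)|+1/K$ is always at most $s_t+J_t$, so $\mathbb E[\sum_te_t]\le S+1$.

Let $m_t=v_tq_t+\lambda_tg_t$ be the maximum score in round $t$. It is nonnegative because zero is a candidate. When $J_t=0$, (7) gives $m_t\ge(1+\lambda_t)\,u\big(v_t,\lambda_t/(1+\lambda_t)\big)$, and then $\mathbb E_t[m_t]\ge\omega$ by (6). Consequently $\mathbb E[\sum_tm_t]\ge\omega T-1$.

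Since $|g_t|\le1$, the mean value theorem gives $1-e^{-\eta g_t}=\phi_t\eta g_t$ for some $\phi_t\in[e^{-\eta},e^\eta]\subseteq[1-\eta,1+2\eta]$. Using $m_t\ge0$ and $0\le v_tq_t\le1$, we get
$$
\frac{\lambda_t-\lambda_{t+1}}{\eta}=\phi_t(m_t-v_tq_t)\ge(1-\eta)m_t-v_tq_t-2\eta.
$$
Summing over $t$,
$$
\frac{\lambda_{T+1}}\eta+(1-\eta)\sum_tm_t\le\frac1\eta+2\eta T+\sum_tv_tq_t.\tag{8}
$$

For regret, drop the first term of (8) and take expectations. Since $\mathbb E[v_tq_t]\le\mathbb E[R_t+e_t]$,
$$
\mathrm{Reg}_T\le\eta^{-1}+3\eta T+S+2.
$$

For violation, drop the second term of (8). This gives $\lambda_{T+1}\le4T$, which means $-\sum_tg_t\le\eta^{-1}\log(4T)$. With $\xi_t=(b_t-v_t)(X_t-F(b_t))$,
$$
P_t-R_t+g_t=(b_t-\widetilde b_t)F(b_t)+(\widetilde b_t-v_t)(F(b_t)-q_t)+\xi_t\le e_t+\xi_t.
$$
The $\xi_t$ are martingale differences bounded by one, so $\mathbb E[(\sum_t\xi_t)^2]\le T$. Therefore
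$$
\mathrm{Viol}_T\le\eta^{-1}\log(4T)+S+1+\sqrt T.
$$
Both bounds are $\widetilde O(T^{2/3})$. □

# C PROOF FOR THE BUDGET EXTENSION

*Proof of Theorem 3.* Let $\tau\le T$ be the number of rounds played before the switch to zero bids. Each of these rounds begins with at least one unit of budget and costs at most one, so the budget is respected. The event $\{t\le\tau\}$ is determined before $v_t$ is revealed.

To treat both benchmarks together, put $\omega=\max\{\mathbb E[\mathrm{OPT}_B]/T,\mathrm{OPT}_{\rm pop}\}\in[0,1]$. Fix $z,y\ge0$, and set $N=K+z+y$, $\alpha=(K+z)/N$, and $\theta=(z+y)/N$. A feasible hindsight strategy with value $\mathcal R$ and payment $\mathcal P$ satisfies
$$
K\mathcal R\le K\mathcal R+z(\mathcal R-\mathcal P)+y(B-\mathcal P)\le N\sum_tu(\alpha v_t,\theta)+y\beta T.
$$
The same calculation for a single auction, in expectation over $v$, applies to a feasible distributional rule. Hence
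$$
N\,\mathbb E_{v\sim H}[u(\alpha v,\theta)]\ge K\omega-y\beta.
$$

On $\{t\le\tau\}$, combine this with Lemma 1(iii) and $N_t\le3T$ to obtain
$$
N_t\,\mathbb E_t[\alpha_tR_t-\theta_tP_t+s_t]\ge K\omega-Y_t\beta-6TJ_t.
$$
Equivalently,
$$
\mathbb E_t[Z_tx_t+Y_ty_t]\le K\,\mathbb E_t[R_t+s_t-\omega]+6TJ_t.
$$
Square both queue updates, sum over $t\le\tau$, and take expectations. Since $|x_t|,|y_t|\le4$ and $12T\,\mathbb E[J_t]\le3$,
$$
\mathbb E[Z_{\tau+1}^2+Y_{\tau+1}^2]\le2K\,\mathbb E\Big[\sum_{t\le\tau}(R_t+s_t-\omega)\Big]+35T.
$$
The left side is nonnegative, and the right side is at most $8KT+35T\le36KT$. It follows that
$$
\mathbb E\Big[\omega\tau-\sum_{t\le\tau}R_t\Big]\le S+\frac{18T}K,\qquad
\max\big\{\mathbb E[Z_{\tau+1}],\mathbb E[Y_{\tau+1}]\big\}\le6\sqrt{KT}.\tag{9}
$$

Zero bids add no deficit. The total ROI deficit is therefore at most $S+Z_{\tau+1}$, and (9) gives the violation bound.

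If $\tau<T$, then $\beta T-1<\sum_{t\le\tau}P_t\le\beta\tau+S+Y_{\tau+1}$. Thus $\beta(T-\tau)\le1+S+Y_{\tau+1}$, which also holds when $\tau=T$. Finally, $\omega\le1$ and $R_t\ge0$ imply
$$
\omega T-\mathbb E\Big[\sum_{t=1}^TR_t\Big]\le\mathbb E\Big[\omega\tau-\sum_{t\le\tau}R_t\Big]+\mathbb E[T-\tau]
\le S+\frac{18T}K+\frac{1+S+6\sqrt{KT}}\beta.
$$
This proves the regret bound against both benchmarks. □
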